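# The Exact Price of Polynomial $\tilde\phi$-Mixing in Confidence Bounds for a Mean and Its Application to Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence bound for the mean of a time series needs prior information on the dependence if it is to hold at every sample size. The empirical Bernstein inequality of Yuan (2025) uses known bounds on a univariate and a bivariate $\tilde\phi$-coefficient, and pays for them in the lower-order terms of its radius. This paper asks how much has to be paid. Suppose that the coefficient at lag $r$ is known to be at most $Kr^{-\beta}$. For every $\beta>1/2$ and every fixed confidence level, we show that the best procedure valid over this class loses a number of observations of exact order $n^{2/(2\beta+1)}$ when the data are in fact independent. We find the constant for $0$-$1$ data, and for all bounded data when the assumption is placed on conditional means. It is the product of an explicit Gaussian integral and the value of a Brownian control problem. The converse covers all tests and confidence bounds, and it is matched by a betting test that is valid at every sample size. Knowledge of the bivariate coefficient never improves the exponent. As an application, we compute how many additional forecasts are needed to certify the hit rate of a forecasting rule without assuming independence.

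## 1 Introduction

The radius of a confidence bound records what the statistician does not know. Empirical Bernstein (EB) inequalities show that an unknown variance affects only its lower-order terms. For a time series, the dependence is unknown as well, and the bound has to hold for every process compatible with the prior information.

Yuan (2025) shows that this second uncertainty can also be confined to lower-order terms. His Theorem 4 uses the coefficient $\tilde\phi_1$ of Dedecker and Prieur (2005) together with a bivariate coefficient $\tilde\phi_2$, which he introduces for the purposes of his proof. Its lower-order terms are at least of order $n^{-2/3}$, however fast the coefficients decay. It is natural to ask which part of these terms is forced by the dependence, and whether the bivariate coefficient can reduce that part. We answer both questions for polynomially decaying coefficients.

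Sections 1.1 and 1.2 describe the related work, and Section 1.3 lists the results.

### 1.1 Finite-Sample Confidence Bounds

The EB inequality of Maurer and Pontil (2009) concerns independent data. Waudby-Smith and Ramdas (2024) obtained the leading term $\sigma\sqrt{2\log(1/\alpha)/n}$ by betting, with validity under a constant conditional mean. The smaller Gaussian term $\sigma\Phi^{-1}(1-\alpha)/\sqrt n$ was reached for independent data by Romano and Wolf (2000) and Austern and Mackey (2022). Martinez-Taboada and Ramdas (2026) and Ramdas and Martinez-Taboada (2026) reach it at independent data while remaining valid under a constant conditional mean.

Autocorrelated data are treated by Mirzaei et al. (2025) under $\beta$-mixing, by Yuan (2025) under $\tilde\phi$- and $\tau$-mixing, and by Banerjee and Alquier (2026) under regeneration. These works do not identify the smallest possible contribution of the dependence to the lower-order terms.

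### 1.2 Higher-Order Cost of Robustness

Procedures that agree to first order are classically compared by their deficiency, the number of additional observations one needs to match the other (Hodges and Lehmann, 1970). For autocorrelation-robust tests, Sun, Phillips and Jin (2008) and Lazarus, Lewis and Stock (2021) expand size and power in a Gaussian location model and optimize the trade-off within families of Studentized tests. Exact size control for such tests is studied by Pötscher and Preinerstorfer (2018). Here the size is controlled at every $n$ over a nonparametric class, and the optimization runs over all tests.

### 1.3 Our Contributions

- **C1 (The exact price at every polynomial rate)** Theorem 3 and Corollary 1 give the optimal power and radius for every $\beta>1/2$. Dependence adds to the radius a term of order $n^{2/(2\beta+1)-3/2}$, whose constant is identified. For $\beta>3/2$, this term is smaller than the $1/n$ skewness term that is already present under independence.
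- **C2 (A test that attains the price)** Theorem 1 is a finite-sample inequality for stakes that are planned in advance and revised for a fee. Theorem 2 uses it to attain the optimum. Validity needs neither stationarity nor any condition on pairs.
- **C3 (The value of the bivariate coefficient)** Imposing the same bound on $\tilde\phi_2$ leaves the exponent unchanged. For $\beta<1$ and $0$-$1$ data with mean at least $1/2$, it leaves the constant unchanged as well (Theorem 3 (iii)).

## 2 Optimal Confidence Bounds Under Polynomial $\tilde\phi$-Mixing

### 2.1 Review of Dependence Conditions

Let $(X_i)_{i\in\mathbb Z}$ take values in $[0,1]$ and have a common mean, and let $\mathcal F_k=\sigma(X_i:i\le k)$.

**Definition 1.** For $r\ge1$, let
$$\tilde\phi_1(r)=\sup_{x,\ i\ge k+r}\big\|\mathbb P(X_i\le x|\mathcal F_k)-\mathbb P(X_i\le x)\big\|_\infty .$$
Let $\tilde\phi_2(r)$ be the maximum of $\tilde\phi_1(r)$ and the analogous supremum over the events $\{X_i\le x,X_{i'}\le x'\}$ with $k+r\le i<i'$.

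**Definition 2.** Fix $K>0$ and $\beta>1/2$. For $l=1,2$, the class $\mathcal C_l$ consists of the processes with $\tilde\phi_l(r)\le Kr^{-\beta}$ for all $r$. The class $\mathcal C_0$ consists of those with
$$\big|\mathbb E[X_i|\mathcal F_k]-\mathbb E X_i\big|\le K(i-k)^{-\beta}\quad\text{a.s. for all }k<i. \tag{1}$$

Integration over $x\in[0,1]$ gives $\mathcal C_2\subset\mathcal C_1\subset\mathcal C_0$. By Lemma A.6 of Yuan (2025), $\mathcal C_0$ also contains every process $X_i=h(Z_i)\in[0,1]$ with a common mean for which $\|h\|_{TV}$ times the coefficient $\tilde\phi_1(r)$ of $(Z_i)$ is at most $Kr^{-\beta}$.

Throughout, $\Phi$ and $\varphi$ are the distribution function and density of a standard normal variable $G$. We fix $\alpha\in(0,1/2)$ and put
$$z=\Phi^{-1}(1-\alpha),\qquad q=\frac{2}{2\beta+1}\in(0,1).$$

A test is a measurable map $\psi:[0,1]^n\to[0,1]$, read as a rejection probability. It is *valid for $\mu_0$ over $\mathcal C$* if $\mathbb E\psi\le\alpha$ for every process in $\mathcal C$ with mean at most $\mu_0$.

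Performance is measured at i.i.d. data from a fixed law $F$ on $[0,1]$, with mean $\mu$, variance $\sigma^2>0$ and skewness $\gamma=\mathbb E_F(X-\mu)^3/\sigma^3$. For a sequence $\theta_n\to\theta>0$, put
$$\nu=\theta_n/\sqrt n,\qquad \mu_0=\mu-\sigma\nu. \tag{2}$$
Let $\Pi_n(\mathcal C)$ be the supremum of $\mathbb E_F\psi$ over all tests valid for $\mu_0$ over $\mathcal C$. We compare it with
$$\Pi_n^\circ=\Phi(\theta_n-z)+\varphi(\theta_n-z)\frac{\gamma\theta_n(\theta_n+z)}{6\sqrt n}.$$
By Theorem 3 (iv), this is the optimal power under known independence, up to an error too small to matter below.

### 2.2 A Finite-Sample Inequality

A gambler who bets on $X_i-\mu_0$ may announce the stake early and revise it later. Under (1), a revision made $r$ steps ahead gains at most $Kr^{-\beta}$ per unit in expectation. Charging this amount removes the advantage.

**Theorem 1.** *Let $\sigma_0>0$, $y_i=(X_i-\mu_0)/\sigma_0$ and $\kappa=K/\sigma_0$. For $0\le k<i\le n$, let $\xi_{k,i}\ge0$ be a bounded measurable function of $X_1,\dots,X_k$. Put $W_0=\alpha$, $\Gamma_0=0$ and*
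$$W_{k+1}=W_k+\xi_{k,k+1}y_{k+1}-\Gamma_k,$$
*where, for $k\ge1$,*
$$\Gamma_k=\kappa\sum_{i>k}\frac{|\xi_{k,i}-\xi_{k-1,i}|}{(i-k)^\beta},\qquad \Gamma_k^*=\kappa\sum_{i>k}\frac{\xi_{k-1,i}}{(i-k)^\beta}.$$
*Then $\mathbb E[W_T-\Gamma_T^*]\le\alpha$ for every process in $\mathcal C_0$ with mean at most $\mu_0$ and every stopping time $1\le T\le n$ of the observations. In particular, if $W_T-\Gamma_T^*$ always lies in $[0,1]$, it is a valid test.*

We call $(\xi_{k,i})_{k<i}$ the *plan* for time $i$. The quantity $\Gamma_k$ is the fee for revising the open plans, and $\Gamma_k^*$ is the fee for cancelling them. Delayed bets have been used for mixing data by Abélès, Clerico and Neu (2024). A plan spreads each stake over many delays.

### 2.3 The Price of Dependence

The constant comes from the problem of managing a single plan. Let $B$ be a standard Brownian motion, where $B_r$ represents the sum of the last $r$ observations. The information available $r$ steps ahead is then $\mathcal B_r=\sigma(B_s-B_r:s\ge r)$.

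Let $\mathcal K_R$ be the set of square-integrable functions $N$ of $(B_s)_{s\le R}$ such that $|\mathbb E[N|\mathcal B_r]|\le r^{-\beta}$ a.s. for every $r>0$. Such an $N$ has mean zero. Define
$$\mathcal V_\beta=\sup_{R>0}\ \sup_{N\in\mathcal K_R}\mathbb E\Big[NB_R-\frac12N^2\Big],\qquad I_\beta(z)=\int_0^1\mathbb E\Big|z+G\sqrt{\frac t{1-t}}\Big|^{2-q}dt. \tag{3}$$
The integral is finite because $q>0$.

**Proposition 1.** *For every $\beta>1/2$, we have $1/\pi\le\mathcal V_\beta\le\frac12+(1-2^{1/2-\beta})^{-1}$.*

The problem defining $\mathcal V_\beta$ is dual to a tracking problem, in which a correction made $r$ steps ahead costs $r^{-\beta}$ per unit and the final miss is penalized quadratically (Lemma A.1). Control problems of this kind go back to Bather and Chernoff (1967). Put
$$\mathcal D=\mathcal V_\beta\,I_\beta(z)\,(K/\sigma)^q\,\theta^{1-q}.$$

**Theorem 2.** *Fix $\theta,\eta>0$. There are tests $\psi_n(\mu_0,\sigma_0)$, indexed by $\mu_0\in[0,1]$ and $\sigma_0>0$ and otherwise depending only on $\alpha,\theta,\eta,K,\beta$, with the following properties.*

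*(i) For all $n$, $\mu_0$ and $\sigma_0$, the test is valid for $\mu_0$ over $\mathcal C_0$.*

*(ii) Under (2), if $\sigma_0=\sigma+O(n^{-1/2})$, then*
$$\mathbb E_F\psi_n(\mu_0,\sigma_0)\ge\Pi_n^\circ-(1+\eta+o(1))\,\varphi(\theta-z)\,\mathcal D\,n^{q-1}.$$

The test follows the stake that would be optimal in a Gaussian experiment, as in Martinez-Taboada and Ramdas (2026). The exponent has a simple informal explanation. Over $r$ steps, this stake changes by a fraction of order $\sqrt{r/n}$. Ignoring the last $d$ observations therefore costs power of order $d/n$, while following the stake up to lag $d$ costs fees of order $d^{1/2-\beta}$. The two costs balance at $d\asymp n^q$.

The main theorem shows that no test does better. Denote the normalized loss of power by
$$\mathcal L_n(\mathcal C)=n^{1-q}\,\frac{\Pi_n^\circ-\Pi_n(\mathcal C)}{\varphi(\theta-z)},$$
and let $\chi=2\sigma^2/\mathbb E_F|X-\mu|\in(0,1]$. Bernoulli laws have $\chi=1$.

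**Theorem 3.** *Let $\beta>1/2$ and let (2) hold.*

*(i) $\mathcal L_n(\mathcal C_0)\to\mathcal D$.*

*(ii) All limit points of $\mathcal L_n(\mathcal C_1)$ lie in $[\chi^q\mathcal D,\mathcal D]$. In particular, $\mathcal L_n(\mathcal C_1)\to\mathcal D$ if $F$ is a Bernoulli law.*

*(iii) All limit points of $\mathcal L_n(\mathcal C_2)$ lie in*
$$\Big[\Big(\frac\chi2\Big)^q\frac{z^{2-q}}{I_\beta(z)}\,\mathcal D,\ \mathcal D\Big].$$
*If $\beta<1$ and $F$ is a Bernoulli law with $\mu\ge1/2$, then $\mathcal L_n(\mathcal C_2)\to\mathcal D$.*

*(iv) For the class of i.i.d. processes, $\Pi_n=\Pi_n^\circ+O(n^{-1+\epsilon})$ for every $\epsilon>0$.*

The least favourable process perturbs each conditional mean by a rescaled copy of a nearly optimal $N$ in (3). The sign and size of the perturbation depend on the current likelihood ratio, which accounts for the factor $I_\beta(z)$.

To pass from tests to radii, call a possibly randomized statistic $\hat\mu$ a *valid lower bound* over $\mathcal C$ if $\mathbb P(\hat\mu\le\mathbb EX_1)\ge1-\alpha$ throughout $\mathcal C$. Let $r_n(\mathcal C,F)$ be the infimum of all $r$ for which some valid lower bound satisfies $\mathbb P_F(\mu-\hat\mu\le r)\ge1/2$. This is the smallest median radius at $F$, even among bounds tailored to $F$.

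**Corollary 1.** *For every $\beta>1/2$,*
$$r_n(\mathcal C_0,F)=\frac{\sigma z}{\sqrt n}-\frac{\gamma\sigma z^2}{3n}+(1+o(1))\,\mathcal V_\beta I_\beta(z)\,K^q(\sigma z)^{1-q}\,n^{q-3/2}. \tag{4}$$
*The same expansion holds for $\mathcal C_1$ if $F$ is a Bernoulli law.*

Thus a median radius $\sigma z/\sqrt n+O(1/n)$ is attainable over $\mathcal C_0$ if and only if $\beta\ge3/2$.

### 2.4 Comparison With Other Results

**Lower-order terms.** With block length $l$, Theorem 4 of Yuan (2025) contains terms of orders $(nl)^{-1/2}$ and $l/n$. On the polynomial scale, its sharpness requires $\beta>2$. In that range, the last term of (4) is $o(n^{-11/10})$. His inequality has two advantages over Theorem 2: it is in closed form, and its length is also analysed at dependent data.

**Bandwidth choice.** The balance between $d/n$ and $d^{1/2-\beta}$ resembles the size-power trade-off of Lazarus et al. (2021). Summing the covariance bounds implied by (1) would give $d^{1-\beta}$ for the second term. The gain of $d^{-1/2}$ comes from a dyadic argument of the kind used by Peligrad and Utev (2005).

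**Transaction costs.** The reduction to a local tracking problem is borrowed from the theory of small transaction costs (Whalley and Wilmott, 1997; Soner and Touzi, 2013). The least favourable process plays the role of a shadow price (Gerhold, Muhle-Karbe and Schachermayer, 2013). In our setting, each future observation is a separate asset whose trading cost rises as its date approaches. No result from that theory is used in the proofs.

## 3 Application: Hit Rate of a Forecasting Rule

Let $X_i\in\{0,1\}$ indicate whether the $i$th forecast of a rule is correct. Under independence, the randomized binomial test is the most powerful way to certify a hit rate above $\mu_0$. Suppose instead that we only know $\tilde\phi_1(r)\le Kr^{-\beta}$ for the hits.

For such data, the marginal variance is a function of the mean. With an independent uniform variable $\vartheta$, define
$$\mathcal S_n=\{0,1\}\cup\Big\{\mu_0\in(0,1):\ \vartheta>\psi_n\big(\mu_0,\sqrt{\mu_0(1-\mu_0)}\big)\Big\}.$$
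This set involves no unknown parameter.

**Corollary 2.** *Let $F$ be a Bernoulli law with mean $\mu\in(0,1)$, and let $\mu_0=\mu-\theta\sigma/\sqrt n$.*

*(i) For every $n$ and every process in $\mathcal C_1$, the set $\mathcal S_n$ contains the hit rate with probability at least $1-\alpha$. Under $F$, it excludes $\mu_0$ with probability at least $\Pi_n^\circ-(1+\eta+o(1))\varphi(\theta-z)\mathcal Dn^{q-1}$. No set with this coverage achieves the same bound with $1+\eta$ replaced by a number below one.*

*(ii) Let $n^*$ be the smallest sample size at which a test valid for $\mu_0$ over $\mathcal C_1$ matches the power of the binomial test with $n$ observations. Then*
$$n^*-n\sim2\,\mathcal V_\beta\,I_\beta(z)\Big(\frac{Kn}{\sigma\theta}\Big)^{2/(2\beta+1)}.$$

The resulting orders are as follows.

| $\beta$ | $3/4$ | $1$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|---|---|
| Additional forecasts | $n^{4/5}$ | $n^{2/3}$ | $n^{1/2}$ | $n^{2/5}$ | $n^{2/7}$ |
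| Additional radius | $n^{-7/10}$ | $n^{-5/6}$ | $n^{-1}$ | $n^{-11/10}$ | $n^{-17/14}$ |

## 4 Conclusions

Validity under coefficients of size $Kr^{-\beta}$ costs a number of observations of order $n^{2/(2\beta+1)}$, with or without the bivariate coefficient. The constant is determined by (3) for $\mathcal C_0$, and for $\mathcal C_1$ at $0$-$1$ data.

Some questions remain. First, we measure performance at independent data, and the constant at dependent data is open. Second, the constants for $\mathcal C_1$ and $\mathcal C_2$ are only bracketed outside the cases named in Theorem 3. Third, the optimal test is randomized and is not designed for small samples. For non-binary data its power guarantee needs a nominal variance, and we have not shown that $\mathcal S_n\cap(0,1)$ is an interval. Finally, we know no closed form for $\mathcal V_\beta$.

## A Proof of Main Results and Technical Lemmas

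The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change between occurrences.

### A.1 Technical Lemmas

**Lemma A.1.** *For every $\eta>0$, there are integers $R,J$, lags $r_l>0$ and functionals $\zeta_l$ of $B$, $l\ge1$, with the following properties.*

*(a) For $l\le J$, $r_l<R$, and $\zeta_l$ is a multiple of the indicator of a finite Boolean combination of events $\{B_s-B_{r_l}\le x\}$ with $r_l<s\le R$.*

*(b) For $l>J$, $r_l=2^{l-J-1}R$ and $\zeta_l=B_{2r_l}-B_{r_l}$.*

*(c) With $\Xi=B_R-\sum_{l\le J}\zeta_l$,*
$$\mathbb E\Big[\frac12\Xi^2+\sum_{l\ge1}r_l^{-\beta}|\zeta_l|\Big]\le(1+\eta)\mathcal V_\beta .$$

**Lemma A.2.** *Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. and bounded, with mean zero and variance one. For every $\eta>0$, there are $R,C$ such that, for all sufficiently large real $d$, some function $\mathsf N_d$ of $(\varepsilon_k)_{k\le Rd}$ has the following properties.*

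*(a) $\mathbb E\mathsf N_d=0$ and $|\mathsf N_d|\le C$. Changing one argument changes $\mathsf N_d$ by at most $C/\sqrt d$.*

*(b) $|\mathbb E[\mathsf N_d|\varepsilon_k,k\ge r]|\le(r/d)^{-\beta}$ for every integer $r\ge1$.*

*(c) $\mathbb E[\mathsf N_d\,d^{-1/2}\sum_{k\le Rd}\varepsilon_k-\frac12\mathsf N_d^2]\ge\mathcal V_\beta-\eta$.*

**Lemma A.3.** *For $0<t<1$, $a\in\mathbb R$ and measurable $f$ of at most polynomial growth,*
$$\mathbb E\Big[\frac1{\sqrt{1-t}}\,\varphi\Big(\frac{a-B_t}{\sqrt{1-t}}\Big)f(B_t)\Big]=\varphi(a)\,\mathbb Ef\big(at+\sqrt{t(1-t)}\,G\big).$$

**Proof of Lemma A.1.** The terms with $l>J$ contribute at most $R^{1/2-\beta}/(1-2^{1/2-\beta})$. Choose $R$ so that this is below $\eta\mathcal V_\beta/2$, which is possible by Proposition 1.

Enumerate all pairs $(r'_l,A_l)$ in which $r'_l\in(0,R)$ is rational and $A_l$ is a non-null event as in (a), at lag $r'_l$ and with rational parameters. For each $J$, minimize the coercive convex function
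$$\frac12\mathbb E\Big(B_R-\sum_{l\le J}c_l1_{A_l}\Big)^2+\sum_{l\le J}(r'_l)^{-\beta}|c_l|\,\mathbb P(A_l),\qquad (c_l)\in\mathbb R^J .$$
Let $N_J=B_R-\sum_{l\le J}c_l1_{A_l}$ at a minimizer. Comparison with zero gives $\mathbb EN_J^2\le R$. Varying one coordinate gives
$$|\mathbb E[N_J1_{A_l}]|\le(r'_l)^{-\beta}\mathbb P(A_l),\qquad l\le J.$$
Rescaling the minimizer shows that the penalty equals $\mathbb E[N_J(B_R-N_J)]$. Hence the minimum equals $\mathbb E[N_JB_R-N_J^2/2]$.

Let $N$ be a weak limit point of $(N_J)$ in $L^2$. The minima decrease in $J$, and by weak upper semicontinuity their limit is at most $\mathbb E[NB_R-N^2/2]$. A monotone class argument gives $|\mathbb E[N|\mathcal B_r]|\le r^{-\beta}$ for rational $r<R$. The tower property extends this to all $r<R$.

Replace $N$ by $(N(B)-N(-B))/2$. This preserves the constraints, does not decrease the concave objective, and makes the mean zero. The new variable belongs to $\mathcal K_R$, so the minima tend to a limit of at most $\mathcal V_\beta$. Take $J$ large, and put $r_l=r'_l$ and $\zeta_l=c_l1_{A_l}$ for $l\le J$. ∎

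**Proof of Lemma A.2.** Take an integer $R$ and $N\in\mathcal K_R$ whose objective in (3) exceeds $\mathcal V_\beta-\eta$. For $\delta=2^{-j}$, condition $N$ on the increments of $B$ over the grid $\delta^2\mathbb Z\cap[\delta,R]$. The result converges to $N$ in $L^2$ as $j\to\infty$. It satisfies the constraint at each grid point, and in particular it is bounded by $\delta^{-\beta}$.

Apply the Ornstein–Uhlenbeck semigroup of these finitely many Gaussian increments for a short time. It commutes with the conditional expectations at grid points, contracts $L^\infty$, and turns bounded functions into Lipschitz functions. Then multiply by $(1+2\delta)^{-\beta}$. For small $\delta$, we obtain a bounded, centred Lipschitz function $f$ of the grid increments whose objective exceeds $\mathcal V_\beta-\eta$, and which satisfies
$$|\mathbb E[f|\mathcal B_s]|\le((1+2\delta)s)^{-\beta}$$
at every grid point $s$. By continuity, this bound holds for all values of the conditioning increments.

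Define $\mathsf N_d$ by replacing each increment $B_{s'}-B_s$ in $f$ with $d^{-1/2}\sum_{sd<k\le s'd}\varepsilon_k$ and subtracting the mean. Then (a) holds, and (c) follows from the central limit theorem and uniform integrability.

Weak convergence is uniform over uniformly bounded Lipschitz families. The conditional expectations at grid points therefore change by $o(1)$, uniformly in the conditioning values. For $r\le Rd$, let $s$ be the largest grid point below $r/d$, or $s=\delta$ if there is none. Then $r/d\le(1+\delta)s$, and the conditional expectation in (b) is an average of the one at $s$. This proves (b) for large $d$. For $r>Rd$, the conditional expectation vanishes. ∎

**Proof of Lemma A.3.** Factor the joint density of $(B_t,B_1)$ at $B_1=a$ in both orders. ∎

### A.2 Proof of Results in Section 2

Write $\mathcal A_k=\sigma(X_1,\dots,X_k)$, with $\mathcal A_0$ trivial.

**Proof of Theorem 1.** Let $y_i^\circ=(X_i-\mathbb EX_i)/\sigma_0\ge y_i$, put $\xi_{-1,i}=\xi_{0,i}$, and define
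$$M_k=W_k+\sum_{i>k}\xi_{k-1,i}\,\mathbb E[y_i^\circ|\mathcal A_k].$$
By (1) and the tower property, $|\mathbb E[y_i^\circ|\mathcal A_k]|\le\kappa(i-k)^{-\beta}$. Hence
$$\mathbb E[M_{k+1}|\mathcal A_k]\le W_k-\Gamma_k+\sum_{i>k}\xi_{k,i}\,\mathbb E[y_i^\circ|\mathcal A_k]\le M_k .$$
Since $M_0=\alpha$ and $M_T\ge W_T-\Gamma_T^*$, optional stopping gives the claim. ∎

**Proof of Proposition 1.** The variable $\sqrt{2/\pi}\operatorname{sgn}(B_1)$ belongs to $\mathcal K_1$ and has objective $1/\pi$. Conversely, for $N\in\mathcal K_R$,
$$\mathbb E[NB_R]=\mathbb E[NB_1]+\sum_{j\ge0}\mathbb E\big[\mathbb E[N|\mathcal B_{2^j}](B_{2^{j+1}}-B_{2^j})\big]\le\frac12\mathbb EN^2+\frac12+\sum_{j\ge0}2^{j(1/2-\beta)}.\qquad∎$$

**Proof of Theorem 2.**

**Step 0** (Notation). Use the notation of Theorem 1 and the objects of Lemma A.1. Fix $a\in(q/(2-q),q)$ and define $\epsilon>0$ by $4\epsilon=a(1-q/2)-q/2$. Put
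$$L=\log n,\qquad n'=n-\lceil n^a\rceil,\qquad m_k=n-k,\qquad \delta(m)=(nm)^{q/2},$$
$$\varrho(m)=m^{-1}\delta(m)^{1/2-\beta}=n^{-1/2}m^{-3/2}\delta(m)=n^{q-2}(m/n)^{q/2-3/2}.$$
For $m\ge n^a$, we have $n^{q/2}\le\delta(m)\le mn^{-4\epsilon}$.

Let $\mathcal R=\{\lceil(1+L^{-8})^j\rceil:j\ge0\}$, and let $\lceil x\rceil_{\mathcal R}$ be its smallest element that is at least $x$. The set $\mathcal R$ has $O(L^9)$ elements below $n$, and $\lceil x\rceil_{\mathcal R}\le x(1+L^{-8})+1$. Below, $o(\cdot)$ terms are uniform in the time indices and the data.

**Step 1** (The test). Let $U_k=\Phi^{-1}(W_k)$, so that $U_0=-z$. The target stake is $\pi_k=\varphi(U_k)/\sqrt{m_k}$. For $k\le0$, set $y_k=0$, $U_k=U_0$ and $m_k=n$. Revisions at such times are deterministic and are absorbed into $\xi_{0,i}$.

Plans for $i>n'$ are zero. For $i\le n'$, put $\ell_i=\lceil n^\epsilon\delta(m_i)\rceil_{\mathcal R}$ and $j=j_i=i-\ell_i$. The plan for time $i$ has two phases.

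*Resets.* At each time $k\le j$ with $i-k\in\mathcal R$, set the plan equal to $\pi_k$.

*Corrections.* At time $j$, compute
$$b_i=-\frac{U_j}{\sqrt{m_j}},\qquad \bar b_i=\frac{\max\{|U_j|,1/L\}}{\sqrt{m_j}},\qquad d_i=\Big(\frac{\kappa\sqrt n}{\theta\bar b_i}\Big)^q .$$
For $r\in(0,\infty]$, let
$$[r]=\min\{\ell_i,\lceil rd_i\rceil_{\mathcal R}\},\qquad \hat B_r=d_i^{-1/2}\sum_{i-[r]<k<i}y_k .$$
For each $l$, add $\pi_jb_i\sqrt{d_i}\,\zeta_l(\hat B)$ to the plan at time $i-[r_l]$. This amount is known at that time, and only finitely many corrections are nonzero. The final stake is
$$\xi_{i-1,i}=\pi_j\Big(1+b_i\sum_{j<k<i}y_k-b_i\sqrt{d_i}\,\Xi(\hat B)\Big). \tag{A.1}$$

Let $T$ be the first $k\ge1$ at which $k=n'$ or one of the following occurs:

- (S1) $|U_k|\ge L$;
- (S2) $|y_{k'+1}+\dots+y_k|>L\sqrt{k-k'}$ for some $0\le k'<k$;
- (S3) $|U_k-U_{k'}|>L^2\sqrt{(k-k')/m_k}$ for some $0\le k'<k$ with $k-k'\le m_k$.

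No plan is revised from time $T$ on. The test is $\psi_n=W_T-\Gamma_T^*$.

**Step 2** (Pathwise bounds and proof of (i)). We argue by induction on $k<T$, for large $n$ and arbitrary data. Since (S1) and (S3) have not occurred,
$$|\log(\pi_k/\pi_{k'})|\le2L^3\sqrt{(k-k')/m_k},\qquad 0\le k-k'\le m_k. \tag{A.2}$$

A plan in its first phase was last reset at most $1+m_kL^{-8}$ steps ago. For a plan in its second phase, $c\,\delta(m_j)/L\le d_i\le CL\,\delta(m_j)$ and $\ell_i\le Cm_in^{-3\epsilon}$. Since (S2) has not occurred, a correction at lag $r$ has size at most $CL^2\pi_j\sqrt{r/m_j}$. The corrections of one plan add up to at most $CL^2\pi_j\sqrt{\ell_i/m_j}$. With (A.2), this gives, for $k<i\le n'$,
$$\xi_{k,i}=(1+o(1))\pi_k,\qquad \Big|\frac{\xi_{k,k+1}}{\pi_k}-1\Big|\le CL^3\sqrt{\frac{\ell_{k+1}}{m_k}}\le n^{-\epsilon}. \tag{A.3}$$
In particular, all plans are non-negative.

At time $k$ there are $O(L^9)$ revisions. A revision at lag $r$ costs at most $CL^3\pi_km_k^{-1/2}r^{1/2-\beta}$, and always $r\ge cn^{q/2}/L$. For a reset, we even have $r\ge cn^\epsilon\delta(m_k)$. Indeed, either $r\ge m_k/2$, or $m_i\ge m_k/2$ and $r\ge\ell_i$. Let $f_k=\Gamma_k/\varphi(U_k)$, and let $f_k^{\rm res}$ be the part due to resets. Then
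$$f_k\le n^{-c}/m_k,\qquad f_k^{\rm res}=o(\varrho(m_k)). \tag{A.4}$$

Write $W_{k+1}=W_k+\varphi(U_k)(x_{k+1}-f_k)$, where $x_{k+1}=\xi_{k,k+1}y_{k+1}/\varphi(U_k)=O(m_k^{-1/2})$. The Mills bound $\min\{\Phi(u),1-\Phi(u)\}\ge\varphi(u)/(1+|u|)$ shows that $W_{k+1}\in(0,1)$. This closes the induction.

By (A.3) and $\beta>1/2$,
$$\Gamma_T^*\le C\pi_{T-1}\sum_{r\le m_T}r^{-\beta}\le n^{-c}\varphi(U_{T-1}). \tag{A.5}$$
The same Mills bound now gives $\psi_n\in[0,1]$, so Theorem 1 applies.

These estimates hold once $n$ exceeds a threshold depending only on the parameters of the test, locally uniformly in $\sigma_0$. Below that threshold, take $\psi_n\equiv\alpha$. This proves (i).

**Step 3** (Motion of $U_k$ under $F$). From now on, the data are i.i.d. with law $F$. Define the predictable relative error of the stake by
$$1+e_{k+1}=\frac{\sigma\,\xi_{k,k+1}}{\sigma_0\,\pi_k},$$
so that $e_{k+1}=O(n^{-\epsilon})$. Fix $k<T$, drop the time indices, and write $\mathbb E_k$ for conditioning on $\mathcal A_k$. Then
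$$\mathbb E_kx=\frac{(1+e)\nu}{\sqrt m},\qquad \mathbb E_kx^2=\frac{(1+e)^2(1+\nu^2)}m,\qquad \mathbb E_kx^3=\frac{(1+e)^3(\gamma+O(\nu))}{m^{3/2}}. \tag{A.6}$$

Define $u(\cdot)$ by $\Phi(u(x))=\Phi(U)+\varphi(U)x$. Then $u'=\varphi(U)/\varphi(u)$ and $u''=uu'^2$. For $|x|\le L^{-2}$, it follows that $u'=1+O(L|x|)$ and $u(x)=U+x+Ux^2/2+O(L^2|x|^3)$. The increment $\Delta=U_{k+1}-U_k$ is therefore $O(m^{-1/2})$, and
$$\mathbb E_k\Delta=\frac U{2m}+\frac\nu{\sqrt m}+O\Big(\frac{n^{-c}}m\Big),\qquad \mathbb E_k\Delta^2=\frac{1+O(n^{-c})}m. \tag{A.7}$$
We draw three conclusions.

First, the Azuma–Hoeffding inequality and a union bound show that stopping through (S2) or (S3) has probability at most $Cn^2e^{-cL^2}$.

Second, fix $t<1$. Before time $T\wedge nt$, the increments of $\sqrt{m_k}U_k$ are bounded, with conditional mean $\nu+o(n^{-1/2})$ and conditional variance $1+o(1)$. Continue this process after $T$ with increments $y_k$. The martingale functional central limit theorem gives
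$$\mathbb P(T\le nt)\to0,\qquad U_k\Rightarrow\frac{B_t+\theta t-z}{\sqrt{1-t}}\quad\text{if }k/n\to t. \tag{A.8}$$

Third, choose $\rho<1/2$ with $\rho>(1-q)/2$ and $(1-a)(\rho+1/2)>1-q$. This is possible because $a<q$. For $\Lambda(u)=(1+u^2/M)^{-M/2}$ and $w=u^2/M$,
$$\Lambda''+u\Lambda'=-\frac{1-w+Mw^2}{(1+w)^2}\,\Lambda\le-2\rho\Lambda$$
if $M$ is a sufficiently large constant. The first three derivatives of $\Lambda$ are $O(\Lambda)$, so (A.7) gives
$$\mathbb E_k\Lambda(U_{k+1})\le\Lambda(U_k)\Big(1-\frac\rho m+\frac{C\nu}{\sqrt m}+\frac{Cn^{-c}}m\Big).$$
The last two terms have bounded sums over $m\le n$. Hence
$$\mathbb E[\Lambda(U_k);k\le T]\le C(m_k/n)^\rho. \tag{A.9}$$

**Step 4** (The value process). Put $\varsigma=\gamma\nu/6$, $s_k=\nu\sqrt{m_k}$, and
$$V_k=\Phi\big((1-\varsigma)U_k+(1+\varsigma)s_k\big),\qquad p_k=\varphi(U_k+s_k).$$
Then $V_0=\Pi_n^\circ+O(1/n)$ and $(1+U_k^2)p_k\le C\Lambda(U_k)$.

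We first compare $V_T$ with the test. If (S1) occurs, then $|V_T-\psi_n|\le Ce^{-cL^2}$ by (A.5). If $T=n'$ and $|U_T|<L$, then $\Gamma_T^*=0$ and $|V_T-\psi_n|\le Cs_{n'}\Lambda(U_T)$. Step 3 therefore yields
$$\mathbb E|V_T-\psi_n|=O\big(n^{-(1-a)(\rho+1/2)}\big)=o(n^{q-1}). \tag{A.10}$$

To compute the drift of $V_k$, fix $k<T$ and let $v(x,s)=\Phi((1-\varsigma)u(x)+(1+\varsigma)s)$. Then $V_{k+1}=v(x_{k+1}-f_k,s_{k+1})$. With $\Omega=(2\varsigma-\varsigma^2)u-(1-\varsigma^2)s$, differentiation gives
$$v_{xx}=v_xu'\Omega,\qquad v_{xxx}=v_xu'^2(\Omega^2+u\Omega+2\varsigma-\varsigma^2).$$

On the relevant range, $v_x=(1+o(1))p$, and all partial derivatives of orders one to three are $O(L^Cp)$. Since $|\varsigma|\le Cs$, the last display also gives $v_{xxxx}=O(L^Cps)$. At $(0,s_k)$,
$$\frac{v_s}{v_x}=1+2\varsigma+O(\nu^2),\qquad \frac{v_{xx}}{v_x}=-s+2\varsigma U+O(L\nu^2),\qquad \frac{v_{xxx}}{v_x}=s(s-U)+O(L^2\nu).$$

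The fee lowers $V_{k+1}$ by $(1+o(1))pf$. For the remaining change, apply Taylor's formula with (A.6) and $s_{k+1}-s_k=-s/(2m)+O(s/m^2)$. Its conditional mean is
$$\frac{v_x}m\Big[(1+e)s+\frac{(1+e)^2}2(-s+2\varsigma U)+(1+e)^3\varsigma(s-U)-\frac s2(1+2\varsigma)\Big]+O(L^Cp\,\nu m^{-3/2}).$$

The bracket equals $-se^2/2+O(L\nu|e|)$. Moreover, $L\nu|e|\le se^2/L+L^3\nu/\sqrt m$ and $L^C\nu m^{-3/2}=o(\varrho(m))$. Consequently,
$$\mathbb E_k[V_{k+1}-V_k]\ge-(1+o(1))\,p_k\Big(\frac{\nu e_{k+1}^2}{2\sqrt{m_k}}+f_k\Big)-o\big(p_k\varrho(m_k)\big). \tag{A.11}$$

By (A.9) and $\rho>(1-q)/2$, we have $\sum_k\varrho(m_k)\mathbb E[\Lambda(U_k);k<T]=O(n^{q-1})$. The last term of (A.11) and the reset fees in (A.4) thus contribute $o(n^{q-1})$ in total.

**Step 5** (The loss of one plan). Fix $i\le n'$ with $j=j_i\ge0$, and condition on $\mathcal A_j$ on the event $\{j<T\}$. For $j\le k<\min\{i,T\}$, the ratios $p_k/p_j$, $\varphi(U_k)/\varphi(U_j)$ and $m_k/m_j$ are $1+o(1)$. For these $k$, the expansion of $u$, (A.3) and the absence of (S3) give
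$$\log\frac{\pi_{k+1}}{\pi_k}=-U_kx_{k+1}+O(L^2/m_j)=(b_i+b'_k)y_{k+1}+O(L^2/m_j),$$
where $b'_k$ is $\mathcal A_k$-measurable and $|b'_k|\le L^C\sqrt{\ell_i}/m_j$.

Since $\nu^2\ell_i\to0$, the stopped sum of the terms $b'_ky_{k+1}$ has conditional $L^2$ norm $O(L^C\ell_i/m_j)$. Also, $\ell_i/m_j\le Cn^{-\epsilon}\sqrt{\delta(m_j)/m_j}$. Summing over $j\le k\le i-2$ and comparing with (A.1), we obtain
$$\big\|\big(e_i+b_i\sqrt{d_i}\,\Xi(\hat B)\big)1\{i\le T\}\big\|_2=o\Big(\sqrt{\delta(m_j)/m_j}\Big). \tag{A.12}$$
This error also absorbs $\sigma/\sigma_0-1$.

By the definition of $d_i$, $\kappa d_i^{1/2-\beta}=(1+o(1))\nu\bar b_id_i$. The $l$th correction therefore adds at most
$$(1+o(1))\,\frac{\nu\bar b_i^2d_i}{\sqrt{m_j}}\,r_l^{-\beta}|\zeta_l(\hat B)|$$
to the corresponding $f_k$.

Uniformly in $i$ and the past, $d_i\to\infty$ and $\ell_i/d_i\to\infty$. Hence the conditional finite-dimensional laws of $\hat B$ converge to those of $B$. The functionals in Lemma A.1 are almost surely continuous, $\Xi(\hat B)$ has bounded fourth moments, and $\mathbb E_j|\zeta_l(\hat B)|\le C\sqrt{r_l}$. The expectation in Lemma A.1 (c), evaluated at $\hat B$, thus converges uniformly to its Brownian value.

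Together with (A.12), this bounds the conditional expected contribution to (A.11) of the final error and the corrections of plan $i$ by
$$(1+\eta)\mathcal V_\beta\,p_j\frac{\nu\bar b_i^2d_i}{\sqrt{m_j}}+o\big(\Lambda(U_j)\varrho(m_j)\big). \tag{A.13}$$

There are $O(n^{q+\epsilon})$ plans with $j_i<0$. By Step 2, each contributes at most $L^Cn^\epsilon\varrho(n)$. Their total is $o(n^{q-1})$, because $q\le1-4\epsilon$.

**Step 6** (Proof of (ii)). We have $\nu\bar b_i^2d_i=(1+o(1))(K/\sigma)^q\nu^{1-q}\bar b_i^{2-q}$. If $i/n\to t\in(0,1)$, then (A.8) and Lemma A.3, applied at the point $z-\theta$, give
$$n^{2-q}\,\mathbb E\Big[p_j\frac{\nu\bar b_i^2d_i}{\sqrt{m_j}};j<T\Big]\to\Big(\frac K\sigma\Big)^q\theta^{1-q}\varphi(\theta-z)\,\mathbb E\Big|z+G\sqrt{\frac t{1-t}}\Big|^{2-q}.$$
By (A.9), the left-hand side is at most $C(m_i/n)^{\rho+q/2-3/2}$, and this exponent exceeds $-1$. Sum (A.13) by dominated convergence and use (A.11). This gives
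$$\mathbb EV_T\ge V_0-(1+\eta+o(1))\varphi(\theta-z)\mathcal Dn^{q-1}.$$
Now (A.10) proves (ii). ∎

**Proof of Theorem 3.** Theorem 2 gives $\limsup\mathcal L_n(\mathcal C_l)\le\mathcal D$ for $l=0,1,2$. For the converse, we construct null processes against which no test can do better.

**Step 0** (Notation). Fix a small $\eta>0$ and a number $\kappa>0$, to be chosen in Step 2. Let $F^\circ$ be the law of $(X-\mu)/\sigma$ under $F$, and take $R$ and $\mathsf N_d$ from Lemma A.2 for this law. Put
$$\ell=\lceil R(\kappa n/\eta)^q\rceil+1,\qquad v_i=\nu^2(n-i),\qquad A=e^{\theta_nz-\theta_n^2/2}.$$
For real $u$, write $w=\frac12+\mathrm iu$ and $\omega=w(1-w)=\frac14+u^2$. Define
$$g(v,x)=\frac1{2\pi}\int e^{wx}A^{1-w}e^{-\omega v/2}\,du=\frac A{\sqrt v}\,\varphi\Big(\frac{x-\log A-v/2}{\sqrt v}\Big). \tag{A.14}$$

**Step 1** (The null process). Let $(\vartheta_i)_{i\in\mathbb Z}$ be i.i.d. uniform, with natural filtration $(\mathcal H_i)$. Let $\varepsilon_i$ be the $\vartheta_i$-quantile of $F^\circ$. Given a predictable $N_i$, put $\lambda_i=\nu-N_i$, and let $Y_i$ be the $\vartheta_i$-quantile of the law $(1-\lambda_iy)F^\circ(dy)$. Set
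$$X_i=\mu+\sigma Y_i,\qquad D_i=\prod_{k=1}^i(1-\lambda_kY_k)^{-1}.$$

We define $N_i$ recursively. For $\ell\le i\le(1-\eta)n$, put $j=i-\ell$ and
$$h_i=\nu^2\,\frac{g_x}{g}(v_i,\log D_j).$$
If $\eta\le n|h_i|\le1/\eta$, let
$$d_i=(\kappa/|h_i|)^q,\qquad N_i=h_i\sqrt{d_i}\;\mathsf N_{d_i}(\varepsilon_{i-1},\varepsilon_{i-2},\dots). \tag{A.15}$$
In all other cases, let $N_i=0$.

We call this the *adaptive* process. The *constant* process uses (A.15) with $\theta z/n$ in place of $h_i$, for all $\ell\le i\le(1-\eta)n$. In both cases $|N_i|=O(n^{q/2-1})=o(\nu)$, so the conditional laws are well defined for large $n$.

**Step 2** (Dependence coefficients). The arguments of $\mathsf N_{d_i}$ have indices larger than $j$, and $|h_i|d_i^{1/2+\beta}=\kappa$. Lemma A.2 gives, for both processes,
$$\mathbb E[N_i|\mathcal H_{i-\ell}]=0,\qquad |\mathbb E[N_i|\mathcal H_{i-r}]|\le\kappa r^{-\beta}\quad(r\ge1). \tag{A.16}$$
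Since $\mathbb E[X_i|\mathcal H_{i-1}]=\mu_0+\sigma N_i$, the common mean is exactly $\mu_0$. The process belongs to $\mathcal C_0$ if $\kappa=K/\sigma$.

Next,
$$\mathbb P(Y_i\le x|\mathcal H_{i-1})=F_\nu(x)+\Psi(x)N_i,$$
where $F_\nu$ is the distribution function of $(1-\nu y)F^\circ(dy)$ and $\Psi(x)=\int_{y\le x}yF^\circ(dy)$. As $|\Psi|\le\sigma/\chi$, the process belongs to $\mathcal C_1$ if $\kappa=\chi K/\sigma$.

Now let $i<i'$. We have $\mathbb E[N_{i'}|\mathcal H_i]-\mathbb E[N_{i'}|\mathcal H_{i-1}]=O(1/n)$. Indeed, both terms vanish if $i\le i'-\ell$, and Lemma A.2 (a) applies otherwise. Products of two of the variables $N_i$ are also $O(1/n)$. Hence
$$\begin{aligned}\mathbb P(Y_i\le x,Y_{i'}\le x'|\mathcal H_{i-1})={}&F_\nu(x)F_\nu(x')+\Psi(x)F_\nu(x')N_i\\&+\Psi(x')F_\nu(x)\,\mathbb E[N_{i'}|\mathcal H_{i-1}]+O(1/n).\end{aligned}$$
By (A.16),
$$\tilde\phi_2(r)\le(2\sigma/\chi)\,\kappa r^{-\beta}+O(1/n). \tag{A.17}$$
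For a Bernoulli law, $F_\nu(x)=1-\mu_0$ whenever $\Psi(x)\ne0$. The factor $2\sigma/\chi$ can then be replaced by $\sigma\max\{1,2(1-\mu_0)\}$.

For the constant process, $\tilde\phi_2(r)=0$ when $r>\ell$, and $1/n=o(\ell^{-\beta})$. It thus belongs to $\mathcal C_2$ for large $n$ if $\kappa<\chi K/(2\sigma)$.

For the adaptive process, $\tilde\phi_2(r)=0$ when $r>n$. If $\beta<1$, then $1/n=o(n^{-\beta})$. If in addition $F$ is Bernoulli with $\mu\ge1/2$, this process belongs to $\mathcal C_2$ for large $n$ whenever $\kappa<K/\sigma$.

**Step 3** (A bound for every test). Under the measure $D_n\,d\mathbb P$, the observations $X_1,\dots,X_n$ are i.i.d. with law $F$. Hence every test with $\mathbb E\psi\le\alpha$ satisfies
$$\mathbb E_F\psi\le A\alpha+\mathbb E(D_n-A)_+=1+A\alpha-\mathbb E\min\{D_n,A\}.$$

By Jensen's inequality, multiplying $D_n$ by an independent mean-one lognormal variable with log-variance $L^2/n$ can only increase this bound. We then use the Fourier identity
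$$\min\{D,A\}=\frac1{2\pi}\int D^wA^{1-w}\,\frac{du}\omega,$$
which is familiar from option pricing (Lewis, 2001). Since $|\mathbb ED_n^w|\le1$, for any fixed small $c_0>0$,
$$\mathbb E_F\psi\le1+A\alpha-\frac1{2\pi}\int_{|u|\le c_0\sqrt n}\mathbb E[D_n^w]\,A^{1-w}e^{-\omega L^2/(2n)}\frac{du}\omega+O(e^{-cL^2}). \tag{A.18}$$

Let $M(\lambda)=\int(1-\lambda y)^{1-w}F^\circ(dy)$, so that $\mathbb E[D_i^w|\mathcal H_{i-1}]=D_{i-1}^wM(\lambda_i)$. Telescoping gives
$$\mathbb ED_n^w=M(\nu)^n+\sum_{\ell\le i\le(1-\eta)n}\mathbb E\big[D_{i-1}^w(M(\lambda_i)-M(\nu))\big]M(\nu)^{n-i}. \tag{A.19}$$

**Step 4** (The independent part and proof of (iv)). For $|u|\le c_0\sqrt n$, Taylor's formula gives
$$\log M(\nu)=-\frac{\omega\nu^2}2-\frac{\gamma\omega(1+w)\nu^3}6+O(\omega^2\nu^4).$$
Consequently, if $c_0$ is small,
$$M(\nu)^n=e^{-\omega\theta_n^2/2}\Big(1-\frac{\gamma\omega(1+w)\theta_n^2\nu}6\Big)+O(n^{-1}e^{-c\omega}).$$

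Insert this into (A.18). Removing the smoothing factor and the cutoff costs $O(L^2/n)$. The leading term integrates to
$$\mathbb E\min\{e^{\theta_nG-\theta_n^2/2},A\}=\Phi(z-\theta_n)+A\alpha .$$
By (A.14), the correction integrates to
$$-\frac{\gamma\theta_n^2\nu}6(g+g_x)(\theta_n^2,0)=-\frac{\gamma\nu}6(\theta_n+z)\varphi(\theta_n-z).$$
With only the first term of (A.19), the bound (A.18) is therefore $\Pi_n^\circ+O(L^2/n)$.

Taking $N_i\equiv0$ gives an i.i.d. null process and proves the upper bound in (iv). The lower bound follows from Theorem 2 with $\beta$ so large that $q<\epsilon$.

**Step 5** (The dependent part). Fix $i$ in the sum in (A.19), and let $j=i-\ell$ and $S_i=\sum_{j<k<i}\varepsilon_k$. Since $M'(\lambda)=-\omega\lambda+O(\omega^{3/2}\lambda^2)$,
$$M(\lambda_i)-M(\nu)=\omega\Big(\nu N_i-\frac12N_i^2\Big)+o(\omega^2n^{q-2}).$$

The quantile coupling gives $\mathbb E[|Y_k-\varepsilon_k|\,|\mathcal H_{k-1}]=O(\nu)$. Hence $-\log(1-\lambda_kY_k)-\nu\varepsilon_k$ has conditional mean $O(\nu^2)$ and conditional second moment $o(\nu^2)$. As $\nu^2\ell\to0$, the variable $\Delta=\log(D_{i-1}/D_j)$ satisfies, conditionally on $\mathcal H_j$,
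$$\|\Delta-\nu S_i\|_2=o(\nu\sqrt\ell),\qquad \mathbb E\big[\Delta^2e^{|\Delta|/2}\big]=O(\nu^2\ell).$$
The second bound follows from the Azuma–Hoeffding inequality.

Now use $|e^{w\Delta}-1-w\Delta|\le\omega\Delta^2e^{|\Delta|/2}$, together with $\mathbb E[N_i|\mathcal H_j]=0$ and $\mathbb E|D_j^w|\le1$. We obtain
$$\mathbb E\big[D_{i-1}^w(M(\lambda_i)-M(\nu))\big]=\omega\,\mathbb E\Big[D_j^w\Big(w\nu^2N_iS_i-\frac12N_i^2\Big)\Big]+o(\omega^2n^{q-2}).$$

Since $n-i\ge\eta n$, we also have
$$M(\nu)^{n-i}e^{-\omega L^2/(2n)}=e^{-\omega v_i/2}+O(n^{-1/2}e^{-c\omega}).$$
Integrating by (A.14) and using Step 4, we conclude that, for both processes,
$$\mathbb E_F\psi\le\Pi_n^\circ-\sum_{\ell\le i\le(1-\eta)n}\mathbb E\Big[g(v_i,\log D_j)\Big(h_iN_iS_i-\frac12N_i^2\Big)\Big]+o(n^{q-1}). \tag{A.20}$$
Here $h_i$ always denotes $\nu^2(g_x/g)(v_i,\log D_j)$.

**Step 6** (Proof of (i)–(iii)). Let $i/n\to t\in(0,1-\eta]$. Since $\lambda_k=(1+o(1))\nu$, the martingale central limit theorem gives $\log D_j\Rightarrow\theta B_t-\theta^2t/2$. Thus, jointly,
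$$g(v_i,\log D_j)\Rightarrow\frac{e^{\theta z-\theta^2/2}}{\theta\sqrt{1-t}}\,\varphi\Big(\frac{z-B_t}{\sqrt{1-t}}\Big),\qquad nh_i\Rightarrow\theta\,\frac{z-B_t}{1-t}. \tag{A.21}$$

For the adaptive process, Lemma A.2 (c) gives
$$\mathbb E\Big[h_iN_iS_i-\frac12N_i^2\,\Big|\,\mathcal H_j\Big]\ge(\mathcal V_\beta-\eta)\,\kappa^q|h_i|^{2-q}\,1\{\eta\le n|h_i|\le1/\eta\}.$$
Put $Z_t=z+G\sqrt{t/(1-t)}$. By (A.21), Lemma A.3 and bounded convergence, the lower limit of $n^{1-q}$ times the sum in (A.20) is at least
$$(\mathcal V_\beta-\eta)\,\kappa^q\theta^{1-q}\varphi(\theta-z)\int_0^{1-\eta}\mathbb E\big[|Z_t|^{2-q};\ \eta\le\theta|Z_t|\le1/\eta\big]\,dt .$$
As $\eta\downarrow0$, this tends to $\mathcal V_\beta I_\beta(z)\kappa^q\theta^{1-q}\varphi(\theta-z)$. The values of $\kappa$ in Step 2 give (i), (ii) and the last claim of (iii).

For the constant process, $(N_i,S_i)$ is independent of $\mathcal H_j$. By (A.21) and Lemma A.3,
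$$\mathbb E\,g(v_i,\log D_j)\to\frac{\varphi(\theta-z)}\theta,\qquad \mathbb E\big[nh_i\,g(v_i,\log D_j)\big]\to z\,\varphi(\theta-z).$$
The ratio of these limits is $\theta z$, the value used in the construction. Lemma A.2 (c) therefore gives the lower limit
$$(1-\eta)(\mathcal V_\beta-\eta)\,\kappa^q\theta^{1-q}z^{2-q}\varphi(\theta-z).$$
Letting $\eta\downarrow0$ and $\kappa\uparrow\chi K/(2\sigma)$ proves the first claim of (iii). ∎

**Proof of Corollary 1.** For real $x$, take $\theta_n=z-\gamma z^2/(3\sqrt n)+xn^{q-1}$, so that $\theta=z$. In either case of the corollary, Theorem 3 gives
$$\Pi_n=\tfrac12+\varphi(0)\,(x-\mathcal D+o(1))\,n^{q-1}.$$

If $x>\mathcal D$, some valid test has power above $1/2$ for large $n$. Reporting $\mu_0$ on rejection and $0$ otherwise is a valid lower bound. Hence $r_n\le\sigma\theta_n/\sqrt n$.

If $x<\mathcal D$, every valid lower bound yields the valid test $1\{\hat\mu>\mu_0\}$, whose power is below $1/2$ for large $n$. Hence $r_n\ge\sigma\theta_n/\sqrt n$. Letting $x\to\mathcal D$ from both sides proves (4). ∎

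### A.3 Proof of Results in Section 3

**Proof of Corollary 2.** Since $\sqrt{\mu_0(1-\mu_0)}=\sigma+O(n^{-1/2})$, the first two claims of (i) follow from Theorem 2. The null processes in the proof of Theorem 3 are $0$-$1$ valued and have mean exactly $\mu_0$. The bound proved there thus applies to the event that a confidence set excludes $\mu_0$, which gives the last claim.

For (ii), the binomial test is most powerful against the i.i.d. Bernoulli law with mean $\mu_0$. This is the null process of Step 4 in the proof of Theorem 3. That step, and Theorem 2 with a larger $\beta$, show that its power is $\Pi_n^\circ+o(n^{q-1})$.

With $n+\lfloor xn^q\rfloor$ observations, $x>0$, the same $\mu_0$ corresponds in (2) to the parameter $\theta+(x\theta/2+o(1))n^{q-1}$. By Theorem 3 (ii), the optimal power over $\mathcal C_1$ then exceeds that of the binomial test by
$$\varphi(\theta-z)\,\big(x\theta/2-\mathcal D+o(1)\big)\,n^{q-1}.$$
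The optimal power is non-decreasing in the sample size, because observations can be ignored. Therefore $(n^*-n)/n^q\to2\mathcal D/\theta$, which is the claim. ∎
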